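# Optimal Classical Signal Models for Systems Driven by Single Photon and Other Quantum Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gough, James and Nurdin represented a single photon field by a two-level quantum ancilla and obtained coupled master and filter equations. We ask whether the ancilla can be classical, so that the system sees only a random laser drive and each run is multiplied by a real factor $R$. For finite-dimensional systems with no scattering and coupling at most $\ell$, the single photon dynamics is exactly a signed mixture of solutions of uncoupled Lindblad equations. The least weight $\mathbb E|R|$ that serves this whole class is an explicit function of $\theta=2\ell\int|\xi|<\infty$, where $\xi$ is the wavepacket, and equals $\theta^2/2-1$ when $\theta^2\ge6$. With unrestricted coupling, the least weight for trace norm error $\epsilon$ is $4\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))$, and the same construction approximates the homodyne filter. Finally, for the bounded class on a finite horizon $T$, an unknown field can be replaced exactly by its heterodyne record plus a Poisson train of pulses. The weight is $e^{2\ell^2T}$, and no scheme independent of the field state has smaller weight.

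## I. Introduction

Single photons are widely used to drive atoms, cavities and quantum memories, but they are harder to produce and to model than laser light. Gough, James and Nurdin [1] derived the master equation and filter for such an input from a *signal model*. This is an upstream ancilla, together with an ancilla operator $R$, such that the expectation of $R\otimes X$ in the cascade equals the single photon expectation of each system operator $X$. Their ancilla is a two-level quantum system, $R=I$, and their equations are coupled. Later work treats Fock states [2], matrix product inputs [3] and general pulses [4]. For $n$ distinct photons, the hierarchy of [5] has $2^n(2^n+1)/2$ equations.

The topic of this paper is how far the ancilla can be simplified by using the freedom in $R$. We take it to be a classical random variable that selects a laser drive. Each run then obeys one ordinary master equation, and the cost is the size of $R$, which multiplies the statistical error.

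Signed expansions in coherent states go back to the optical equivalence theorem [6], and have been used for process tomography [7]. For single photons, coefficients have been obtained by interpolation in the intensity [8], by numerical optimization [9] and by regression [10]. The use of an ancilla to carry the sign appears in [9]. These expansions are approximate, and necessarily so, because the single photon state has no exact expansion of finite weight [11]. To our knowledge, the optimal dependence of the weight on the error has not been determined.

We determine it to leading order. We also show that the obstruction disappears when the model need only reproduce the state of a system with bounded coupling and no scattering. Such a system responds to the drive amplitude in a band-limited way, so exact models exist, and we find their least weight. Band limitation was used by Theis [12] to obtain shift rules for derivatives of quantum evolutions. The extremal problem that arises belongs to the classical theory of Bernstein inequalities [13], [14]. Our last result, for an arbitrary field, is a continuous-time counterpart of wire cutting [15], and uses randomly inserted signed operations as in stochastic error mitigation [16].

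Section II formulates the problem. Section III decouples the master equation, and Section IV shows that the resulting signal model is optimal. Section V treats unrestricted systems and the filter, and Section VI treats arbitrary fields. An example is given in Section VII. Two lemmas on band-limited functions are proved in the Appendix.

*Notation:* A star denotes the adjoint and a bar the complex conjugate. For operators, $\|\cdot\|_1$ is the trace norm. For functions, $\langle f,g\rangle=\int\bar fg$ and $\|f\|^2=\langle f,f\rangle$. The letter $C$ denotes absolute constants. We set $(\sin b)/b=1$ at $b=0$.

## II. Problem Formulation

The field has Fock space $\mathfrak F$, vacuum $|0\rangle$, exponential vectors $e(f)$ and annihilators $B(f)=\int\bar f\,dB$. The single photon state is $|\xi\rangle=B^*(\xi)|0\rangle$, with $\|\xi\|=1$. We fix a horizon $0<T\le\infty$ and consider finite times $t\le T$.

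A system $G=(S,L,H)$ acts on a Hilbert space of any finite dimension, and its parameters may be bounded measurable functions of time. Let $U(t)$ be its Hudson–Parthasarathy unitary [17], with the conventions of [1]. An input state $\varrho$ produces the system state
$$\rho^\varrho(t)=\mathrm{tr}_{\mathfrak F}\big[U(t)(\rho(0)\otimes\varrho)U^*(t)\big].$$
This is a linear trace norm contraction in $\varrho$. We write $\rho^{11}$ for the single photon input and $\rho^{00}$ for the vacuum.

Put $\mathcal G^*\rho=-i[H,\rho]+L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$. For $S=I$ and $\varrho=|e(g)\rangle\langle e(f)|$, the quantum Ito rule shows that $m=\rho^\varrho$ solves
$$\dot m=\mathcal G^*m+\bar f\,[L,m]-g\,[L^*,m],\qquad m(0)=e^{\langle f,g\rangle}\rho(0).\tag{1}$$
In particular, a coherent input of amplitude $\beta(t)$ adds to $\mathcal G^*$ the term
$$\mathcal V(\beta)\rho=[\bar\beta L-\beta L^*,\rho].$$

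For $\ell>0$, let $\mathscr G_\ell$ be the class of systems with $S=I$ for which the numerical range of $L(t)$ has diameter at most $\ell$ at all times. This is the meaning of "coupling at most $\ell$". No bound common to the class is placed on $H$ or on the dimension. For these systems,
$$\|\mathcal V(\beta)\rho\|_1\le2\ell|\beta|\,\|\rho\|_1.\tag{2}$$
Indeed, the spectrum of $i(\bar\beta L-\beta L^*)$ lies in an interval of length $2\ell|\beta|$, and subtracting its midpoint does not change the commutator.

A *classical signal* is an integrated amplitude $Z(t)$. To allow white noise and impulses, we let $Z$ be any complex semimartingale with finitely many jumps on bounded intervals. Between jumps, a system with $S=I$ responds according to
$$d\rho^Z=\mathcal G^*\rho^Z\,dt+\mathcal V(dZ)\rho^Z+\tfrac12\mathcal V(dZ)^2\rho^Z,\tag{3}$$
where the last term is evaluated with the Ito table. A jump of size $\alpha$ applies $e^{\mathcal V(\alpha)}$. The terms involving $Z$ generate a random unitary conjugation, so $\rho^Z(t)$ is a density operator. We call the signal *coherent* if $dZ=\beta\,dt$ with $\beta\in L^2$. It then describes a random coherent state, which may drive a system with any $S$.

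A *classical signal model* is a signal $Z$ and a real random variable $R$ on the same probability space. Its *weight* is $\mathbb E|R|$. Its *error*, for an input $\varrho$ and a class of systems, is the supremum of
$$\big\|\rho^\varrho(t)-\mathbb E[R\,\rho^Z(t)]\big\|_1$$
over the class, the initial states and the times $t\le T$. It is *exact* if the error is zero. Our models have constant $|R|$, so $N$ runs estimate the mean of $X$ with standard deviation at most $|R|\,\|X\|/\sqrt N$.

The main lower bounds use one family of *test qubits*. For a bounded function $q$ supported in $[0,t]$, take
$$S=I,\qquad L=\tfrac i4q\,\sigma_z,\qquad H=0,\qquad \rho(0)=\tfrac12(I+\sigma_x).$$
This system belongs to $\mathscr G_\ell$ when $|q|\le2\ell$. Solving (3) and (1) for the upper off-diagonal entry gives
$$2\rho^Z_{+-}(t)=e^{-\|q\|^2/8}e^{i\,\mathrm{Re}\int\bar q\,dZ},\qquad 2\rho^\varrho_{+-}(t)=e^{-\|q\|^2/8}\,\mathrm{tr}[\varrho E(q)].\tag{4}$$
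Here $E(q)=e^{iB^*(q)/2}e^{iB(q)/2}$ is a scalar multiple of a Weyl operator, and
$$\langle\xi|E(q)|\xi\rangle=1-\tfrac14|\langle q,\xi\rangle|^2.\tag{5}$$

## III. Master Equation

We first express $\rho^{11}$ through uncoupled equations. Let $|n\rangle$ be the $n$-photon state in the mode $\xi$, and define
$$\varpi(z)=e^{-z^2}\sum_{n\ge0}\frac{z^{2n}}{n!}|n\rangle\langle n|,\qquad z\in\mathbb C.$$
For real $z$ this is the coherent state of amplitude $ze^{i\phi}\xi$, averaged over $\phi$. The function $\varpi$ is even and entire in trace norm, and
$$|\xi\rangle\langle\xi|=\varpi(0)+\tfrac12\varpi''(0),\qquad\|\varpi(z)\|_1=e^{2(\mathrm{Im}\,z)^2}.\tag{6}$$

Let $G\in\mathscr G_\ell$, and suppose that
$$\theta=2\ell\int_0^T|\xi(t)|\,dt\in(0,\infty).\tag{7}$$
Finiteness is automatic when $T<\infty$. Consider the equation
$$\dot\rho_{z,\phi}=\mathcal G^*\rho_{z,\phi}+z\,\mathcal V(e^{i\phi}\xi(t))\rho_{z,\phi},\qquad\rho_{z,\phi}(0)=\rho(0),\tag{8}$$
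and let $\rho_z(t)$ be the average of its solution over $\phi$. The Dyson series shows that $\rho_z(t)$ is entire in $z$, and the substitution $\phi\mapsto\phi+\pi$ shows that it is even.

For real $z$, (8) is a Lindblad equation, so its propagator is a trace norm contraction. Treat $\mathrm{Im}\,z$ as a perturbation. Duhamel's formula, (2) and Gronwall's inequality give
$$\|\rho_z(t)\|_1\le e^{\theta|\mathrm{Im}\,z|}.\tag{9}$$
Thus the system reduces the Gaussian growth in (6) to exponential growth. Since $\rho_z=\rho^{\varpi(z)}$ for real $z$, we also have
$$\rho^{11}(t)=\big(\rho_z(t)+\tfrac12\partial_z^2\rho_z(t)\big)\big|_{z=0}.$$

The bound (9) allows this derivative to be replaced by samples. Set $c=0$ if $\theta^2\ge6$. Otherwise let $c\in(0,\pi)$ be the unique solution of
$$\sum_{k\ge1}\frac{\theta^2}{k^2\pi^2-c^2}=1;$$
the left side increases from $\theta^2/6$ to infinity. Define $r_0=0$, $a_0=\min\{0,1-\theta^2/6\}$ and, for $k\ge1$,
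$$r_k=\frac{\sqrt{k^2\pi^2-c^2}}{\theta},\qquad a_k=(-1)^{k-1}\,\frac{\sin c}{c}\,\frac{2\theta^2k^2\pi^2}{(k^2\pi^2-c^2)^2}.\tag{10}$$
Applying Lemma 1 of the Appendix to the entries of $\rho_z(t)$, we obtain
$$\rho^{11}(t)=\sum_{k\ge0}a_k\,\rho_{r_k}(t),\qquad t\le T.\tag{11}$$
The same lemma gives $\sum a_k=1$ and $\sum|a_k|=\Gamma(\theta)$, where
$$\Gamma(\theta)=\max_{0\le b\le\pi}\Big(\frac{\theta^2}{2}\,\frac{\sin b}{b}-\cos b\Big).\tag{12}$$
The maximum is attained at $b=c$, so $\Gamma(\theta)=\theta^2/2-1$ for $\theta^2\ge6$.

## IV. Single Photon Signal Model

Equation (11) defines a classical ancilla. Draw $k$ with probability $|a_k|/\Gamma(\theta)$, draw $\phi$ uniformly, and set
$$dZ=r_ke^{i\phi}\xi(t)\,dt,\qquad R=\Gamma(\theta)\,\mathrm{sgn}\,a_k.\tag{13}$$
We now show that other pulse shapes, noise and impulses cannot reduce the weight.

Let $(Z,R)$ be exact for the qubits in $\mathscr G_\ell$. Fix a finite $t\le T$ with $A=\int_0^t|\xi|>0$. On $[0,t]$ let $u=\xi/|\xi|$, with $u=1$ where $\xi=0$. For $p\in\mathbb C$ with $|p|\le2\ell A$, the test qubit with $q=pu/A$ belongs to $\mathscr G_\ell$. Writing $\zeta=A^{-1}\int_0^t\bar u\,dZ$, we find from (4) and (5) that
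$$\mathbb E\big[Re^{i\,\mathrm{Re}(\bar p\zeta)}\big]=1-\tfrac14|p|^2,\qquad|p|\le2\ell A.$$
Lemma 2 of the Appendix, with $\delta=0$, gives
$$\mathbb E|R|\ge\Gamma(2\ell A-\eta)-\eta^2/4$$
for small $\eta>0$. Since $\Gamma$ is continuous, we may let $\eta\to0$ and $t\to T$. This proves our first result.

**Theorem 1.** *Assume (7). The model (13) is exact for the input $|\xi\rangle$ and the class $\mathscr G_\ell$, and has weight $\Gamma(\theta)$. Every classical signal model of $|\xi\rangle$ that is exact for the qubits in $\mathscr G_\ell$ has weight at least $\Gamma(\theta)$. If $\xi\ge0$, time-invariant qubits suffice for this lower bound.*

*Remark 1.* Expanding (12) near $b=\pi$ gives $\Gamma(\theta)=1+\theta^4/(8\pi^2)+O(\theta^6)$. Collect the positive and negative terms of (11) as $\rho^{11}=(1+\nu)\rho_+-\nu\rho_-$, where $\rho_\pm$ are states and $2\nu=\Gamma(\theta)-1$. Then $\|\rho^{11}-\rho_+\|_1\le\Gamma(\theta)-1$. So at weak coupling, one ordinary mixture of laser pulses, with $R=1$, reproduces the photon to within $\theta^4/(8\pi^2)+O(\theta^6)$ throughout $\mathscr G_\ell$.

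*Remark 2.* Let $T<\infty$, and consider $n$ photons whose wavepackets have disjoint supports in $[0,T]$ and parameters $\theta_j$. The least exact weight for $\mathscr G_\ell$ is $\prod_j\Gamma(\theta_j)$.

For the upper bound, apply Section III to one amplitude at a time, the others being real. For the lower bound, take $q=\sum_jp_ju_j/A_j$, with $u_j$ restricted to the $j$th support. The expectation of $E(q)$ is then $\prod_j(1-|p_j|^2/4)$, and we integrate against the product of the test functions in Lemma 2.

Adjacent rectangular pulses of duration $2/\ell^2$ have $\theta_j^2=8$. A train of them filling $[0,T]$ therefore requires weight $3^{\ell^2T/2}$.

## V. Single Photon Filter

We now take $T=\infty$, remove the restrictions on the system, and include the measurement record. The number $\theta$ becomes a free parameter, with $\theta^2\ge6$.

By the residue calculation in Lemma 1, the residues of $\theta\varpi(z)/(z^2\sin\theta z)$ sum to $|\xi\rangle\langle\xi|-\sum_ka_k\varpi(r_k)$. Integrate around the rectangle with sides $\mathrm{Im}\,z=\pm y$ and $\mathrm{Re}\,z=\pm(N+\frac12)\pi/\theta$. The vertical sides contribute $O(N^{-2})$. On each horizontal side, $|\sin\theta z|\ge\sinh\theta y$ and $\int|z|^{-2}|dz|\le\pi/y$. Using (6) and choosing $y=\theta/4$, we get
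$$\Big\||\xi\rangle\langle\xi|-\sum_ka_k\varpi(r_k)\Big\|_1\le\frac{\theta e^{2y^2}}{y\sinh\theta y}=\frac{8e^{-\theta^2/8}}{1-e^{-\theta^2/2}}\le9e^{-\theta^2/8}.\tag{14}$$
With $\theta^2=8\ln(9/\epsilon)$, the model (13) therefore has error at most $\epsilon$ for every system.

Let $Y$ be the homodyne record of the output. For an input $\varrho$, let $\tau^\varrho(t)$ be the unnormalized conditional state, whose trace is the density of the record with respect to Wiener measure $\mathbb W$. For a coherent input $\beta$, it solves the usual linear filtering equation [18]
$$d\tau^\beta=\mathcal G_\beta^*\tau^\beta\,dt+(L_\beta\tau^\beta+\tau^\beta L_\beta^*)\,dY.$$
Here $L_\beta=L+\beta S$, and $\mathcal G_\beta^*$ is formed from $L_\beta$ and $H+\mathrm{Im}(\beta L^*S)$. These equations are uncoupled and driven by the same record. Combine them as
$$\tilde\tau(t)=\sum_ka_k\int_0^{2\pi}\tau^{r_ke^{i\phi}\xi}(t)\,\frac{d\phi}{2\pi}.$$

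The map $\varrho\mapsto\tau^\varrho(t)$ is positive and preserves the integrated trace, so it is a contraction on self-adjoint operators. Hence (14) gives
$$\int\|\tau^{11}(t)-\tilde\tau(t)\|_1\,d\mathbb W\le\epsilon.\tag{15}$$
The filter of [1] is $\hat\rho^{11}=\tau^{11}/\|\tau^{11}\|_1$. In any normed space, $\|a\|\,\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|$, where we set $0/0=0$. Consequently
$$\mathbb E_{11}\Big\|\hat\rho^{11}(t)-\frac{\tilde\tau(t)}{\|\tilde\tau(t)\|_1}\Big\|_1\le2\epsilon,\tag{16}$$
where $\mathbb E_{11}$ averages over the true single photon record.

For the converse, suppose that $(Z,R)$ has error at most $\epsilon\le1/e$ for all test qubits. Put
$$\Lambda=\ln(1/\epsilon),\qquad\theta^2=8(\Lambda-\ln\Lambda),\qquad\eta=1/\theta,$$
so that $8\le\theta^2\le8\Lambda$. Choose a bounded, compactly supported $u$ with $\langle u,\xi\rangle=1$ and with $\|u\|$ so close to $1$ that $(\theta+\eta)^2\|u\|^2\le\theta^2+4$. With $q=pu$ and $\zeta=\int\bar u\,dZ$, equations (4) and (5) give
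$$\Big|\mathbb E\big[Re^{i\,\mathrm{Re}(\bar p\zeta)}\big]-1+\tfrac14|p|^2\Big|\le\epsilon e^{(\theta^2+4)/8}=\frac{\sqrt e}{\Lambda},\qquad|p|\le\theta+\eta.$$
Lemma 2 now yields
$$\mathbb E|R|\ge\frac{\theta^2}2-1-\frac{\eta^2}4-C\,\frac{\theta^2+1}{\Lambda}.$$
The last three terms are bounded, so we have proved the following.

**Theorem 2.** *Let $T=\infty$ and $0<\epsilon\le1/e$. The model (13) with $\theta^2=8\ln(9/\epsilon)$ has weight*
$$4\ln(9/\epsilon)-1.$$
*It has error at most $\epsilon$ for the input $|\xi\rangle$ and every finite-dimensional system $(S,L,H)$, and it approximates the homodyne filter as in (16). Every classical signal model of $|\xi\rangle$ with error at most $\epsilon$ for all qubits with $S=I$, time-varying couplings included, has weight at least*
$$4\ln(1/\epsilon)-4\ln\ln(1/\epsilon)-C.$$

*Remark 3.* Theorem 2 shows that the bound on the coupling in Theorem 1 is needed. For coherent models, scattering and the output record also each rule out exactness at finite weight.

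First take $L=H=0$ and $S=\mathrm{diag}(z,1)$ with $|z|=1$. Exactness as $t\to\infty$ would require $\mathbb E[Re^{(z-1)\|\beta\|^2}]=z$ for all such $z$. This is impossible, since the left side is bounded and analytic on $\mathrm{Re}\,z<1$.

Next take $G=(I,0,0)$ and $\xi$ real. The characteristic function of $\int\xi\,dY$ is $(1-s^2)e^{-s^2/2}$ for the photon, and has modulus $e^{-s^2/2}$ for any coherent state. Setting $s^2=2\Lambda$ shows that a coherent model satisfying (15) for all $t$ has weight at least $2\Lambda-2$.

## VI. Signal Model for an Arbitrary Field

The preceding models were designed for a known input. We now seek one device that works for every input. Let $T<\infty$, and let $\mathfrak F$ be the Fock space over $L^2[0,T]$.

A *relay* for $\mathscr G_\ell$ consists of a positive operator valued measure $\Pi$ on $\mathfrak F$, with $Z$ and $R$ functions of its outcome. We require that, for every state $\varrho$, the pair $(Z,R)$ under the law $\mathbb P_\varrho=\mathrm{tr}[\varrho\,\Pi(\cdot)]$ be an exact model of $\varrho$ for $\mathscr G_\ell$. The weight of the relay is $\sup_\varrho\mathbb E_\varrho|R|$.

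To construct one, let $\mathbb P_0$ carry a complex Wiener process $W$, with $dW\,d\bar W=dt$ and $dW^2=0$. Let it also carry independent Poisson processes of types $k\ge1$ with rates
$$\lambda_k=\frac{8\ell^2}{\pi^2k^2}.$$
The total rate is $4\ell^2/3$, and the odd types have total rate $\ell^2$. The signal $Z$ is $W$ plus a jump $(k\pi/2\ell)e^{i\phi}$ at each event of type $k$, with independent uniform phases. If $K(t)$ counts the events of odd type, then
$$R(t)=e^{2\ell^2t}(-1)^{K(t)}$$
is a martingale. We set $R=R(T)$.

The formula $Ve(g)=\exp\int_0^Tg\,d\bar W$ preserves inner products, so it defines an isometry $V:\mathfrak F\to L^2(\mathbb P_0)$. Put $\Pi(A)=V^*1_AV$. This describes heterodyne detection with record $W$, together with independent generation of the jumps. Every $\mathbb P_\varrho$ is absolutely continuous with respect to $\mathbb P_0$, so we may solve (3) under $\mathbb P_0$.

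The heterodyne noise adds to (3) the unwanted drift
$$\mathcal N\rho=-\tfrac12\big([L,[L^*,\rho]]+[L^*,[L,\rho]]\big).$$
The jumps are chosen to cancel it. Let $\mathcal K(z)$ be the average of $e^{z\mathcal V(e^{i\phi})}$ over $\phi$. It is even and entire, its norm is at most $e^{2\ell|\mathrm{Im}\,z|}$ by (2), and $\frac12\mathcal K''(0)=\mathcal N$. Formula (21) of the Appendix, with $\theta=2\ell$, gives
$$\mathcal N+2\ell^2+\sum_{k\ge1}\lambda_k\big((-1)^k\mathcal K(k\pi/2\ell)-1\big)=0.\tag{17}$$

For $f,g\in L^2[0,T]$, define
$$D(t)=\exp\Big(\int_0^t\bar f\,dW+\int_0^tg\,d\bar W+\int_t^T\bar fg\,ds\Big).$$
Then $dD=D(\bar f\,dW+g\,d\bar W)$ and $D(T)=\overline{Ve(f)}\,Ve(g)$. The product $R(t)D(t)$ is a martingale, by independence. Hence
$$m(t):=\mathbb E_0\big[\overline{Ve(f)}\,Ve(g)\,R\,\rho^Z(t)\big]=\mathbb E_0\big[D(t)R(t)\rho^Z(t)\big].$$
Apply the Ito rule to the last product. The martingale terms have mean zero, since $R(t)$ and $\rho^Z$ are bounded and $D$ is square integrable. We obtain $m(0)=e^{\langle f,g\rangle}\rho(0)$ and
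$$\dot m=\mathcal G^*m+\bar f[L,m]-g[L^*,m]+\Big(\mathcal N+2\ell^2+\sum_k\lambda_k\big((-1)^k\mathcal K(k\pi/2\ell)-1\big)\Big)m.$$
By (17), this is (1). Thus $m(t)=\rho^\varrho(t)$ for $\varrho=|e(g)\rangle\langle e(f)|$. Both sides are bounded sesquilinear functions of the two field vectors, and exponential vectors span a dense subspace. The construction is therefore a relay, of weight $e^{2\ell^2T}$.

Conversely, consider any relay of finite weight $w$. By (4) and polarization,
$$\int R\,e^{i\,\mathrm{Re}\int\bar q\,dZ}\,d\Pi=E(q),\qquad|q|\le2\ell.\tag{18}$$
Divide $[0,T]$ into $N$ equal intervals, with $L^2$-normalized indicators $u_j$, and put $\zeta_j=\int u_j\,dZ$. For $x\in\{0,1\}^N$, let $|x\rangle=\prod_jB^*(u_j)^{x_j}|0\rangle$. Taking $q=\sum_jp_ju_j$ in (18) gives
$$\int R\,e^{i\sum_j\mathrm{Re}(\bar p_j\zeta_j)}\,\langle x|d\Pi|0\rangle=\prod_j(ip_j/2)^{x_j},\qquad|p_j|\le2\ell\sqrt{T/N}.\tag{19}$$

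Choose $s,\eta>0$ with $s+\eta=2\ell\sqrt{T/N}$. With the function $\chi$ of the Appendix, set
$$v_0(\alpha)=\cos(s|\alpha|)\,\chi(\eta\alpha),\qquad v_1(\alpha)=\bar\alpha\,\frac{\sin(s|\alpha|)}{|\alpha|}\,\chi(\eta\alpha),$$
and let $F_x=\prod_jv_{x_j}(\zeta_j)$. Since $|v_0|^2+|v_1|^2\le1$, we have $\sum_x|F_x|^2\le1$.

By (22) and (23), both $v_0$ and $v_1$ have integrable Fourier transforms supported in the disc of radius $s+\eta$. Integrate (19) against these transforms. Multiplication by $ip/2$ corresponds to $\partial/\partial\bar\alpha$, and we have $v_0(0)=1$ and $\partial_{\bar\alpha}v_1(0)=s$. With $|x|=\sum_jx_j$, it follows that
$$\int R\,F_x\,\langle x|d\Pi|0\rangle=s^{|x|}.$$
The Cauchy–Schwarz inequality for $\Pi$ now gives
$$s^{2|x|}\le\int|R|\,\langle x|d\Pi|x\rangle\int|R|\,|F_x|^2\,\langle0|d\Pi|0\rangle.$$
The first factor is at most $w$. Summing over $x$, we obtain $(1+s^2)^N\le w^2$. Letting $\eta\to0$ and then $N\to\infty$ gives $w^2\ge e^{4\ell^2T}$. We have proved the following.

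**Theorem 3.** *Let $T<\infty$. The least weight of a relay for $\mathscr G_\ell$ is exactly $e^{2\ell^2T}$. It is attained by heterodyne detection with the Poisson pulses above. The lower bound holds even if the relay need only be exact for the qubits in $\mathscr G_\ell$.*

*Remark 4.* Consider $n$ photons in orthonormal wavepackets $\xi_j\in L^2[0,T]$, which may overlap in time. The record $W$ has density $\prod_j|\int\bar\xi_j\,dW|^2$ relative to $\mathbb P_0$. It is sampled by replacing these $n$ coordinates of a Wiener path with independent variables of density $|\alpha|^2e^{-|\alpha|^2}/\pi$. Hence, for $G\in\mathscr G_\ell$ and $\|X\|\le1$, the mean of $X$ is estimated without bias, to root mean square error $\epsilon$, from $\lceil e^{4\ell^2T}/\epsilon^2\rceil$ independent solutions of (3). Unlike the size of the hierarchy in [5], this number does not depend on $n$.

## VII. Example

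Take the two-level atom of [1], with $S=I$, $L=\sqrt\kappa\,\sigma_-$ and $H=\omega\sigma_z$. The numerical range of $L$ is a disc of diameter $\ell=\sqrt\kappa$. For $\xi(t)=\sqrt\kappa\,e^{-\kappa t/2}$ and $T=\infty$ we have $\theta=4$, and (11) becomes
$$\rho^{11}(t)=-\frac53\,\rho^{00}(t)+\frac{32}{\pi^2}\sum_{k\ge1}\frac{(-1)^{k-1}}{k^2}\,\rho_{k\pi/4}(t).$$
The $k$th drive has Rabi area $2\sqrt\kappa\,r_k\int\xi=k\pi$. So the response to one photon is an alternating sum of responses to phase-randomized pulses of areas $0,\pi,2\pi,\ldots$. This holds at all times, for every detuning and every initial state. The weight is $7$, and no model of smaller weight serves all of $\mathscr G_{\sqrt\kappa}$.

For unrestricted systems, the five-term expansion of [9] has weight $50.8$ and a reported fidelity above $0.9996$. At that weight, (14) guarantees a trace norm error below $2.2\times10^{-5}$. Our expansion, however, has infinitely many terms and is not required to be a positive operator.

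## VIII. Discussion and Conclusion

We have shown that the quantum ancilla of [1] can be replaced by a classical one, and have found the cost. For finite-dimensional systems with bounded coupling and no scattering, the replacement reproduces the system state exactly. Its least weight is $\Gamma(\theta)$ for a given photon and $e^{2\ell^2T}$ for an unknown field. With unrestricted coupling, the least weight for a photon grows as $4\ln(1/\epsilon)$.

The lower bounds concern models that serve a whole class, and a model fitted to one system may cost less. The constructions are idealized: they use unbounded amplitudes, and the relay uses white noise and instantaneous pulses.

Two questions remain open. One is the second-order term in Theorem 2. The other is the worst-case growth rate of the weight when the model may depend on a known field state. By Remark 2 and Theorem 3, this rate lies between $\frac12\ell^2\ln3$ and $2\ell^2$.

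## Appendix

The first lemma is of a classical type. Formulas of this kind, and the extremal functions $\cos\sqrt{\theta^2z^2+b^2}$, come from the theory of Bernstein inequalities [13], [14]. We include a proof for completeness.

**Lemma 1.** *Let $\theta>0$, and let $f$ be even and entire with $|f(z)|\le Me^{\theta|\mathrm{Im}\,z|}$. With the nodes and coefficients (10),*
$$f(0)+\tfrac12f''(0)=\sum_{k\ge0}a_kf(r_k).\tag{20}$$
*Moreover $\sum a_k=1$, $\sum|a_k|=\Gamma(\theta)$, and the maximum in (12) is attained at $b=c$. For every $\theta>0$ one also has*
$$\tfrac12f''(0)+\frac{\theta^2}{6}f(0)+\sum_{k\ge1}(-1)^k\frac{2\theta^2}{\pi^2k^2}f(k\pi/\theta)=0.\tag{21}$$

*Proof.* Put $\Omega=\sqrt{\theta^2z^2+c^2}$ and
$$h(z)=\frac{\sin\Omega}{\Omega}=h(0)\prod_{k\ge1}\Big(1-\frac{z^2}{r_k^2}\Big),\qquad g(z)=\frac{h(0)f(z)}{z^3h(z)}.$$
The residue of $g$ at $0$ is $\frac12f''(0)+f(0)\sum_{k\ge1}r_k^{-2}$. The last sum equals $1-a_0$, by the choice of $c$. Since $h'(r_k)=(-1)^k\theta^2r_k/(k\pi)^2$, the residue at each of $\pm r_k$ is $-a_kf(r_k)/2$.

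On the circle $|z|=(N+\frac12)\pi/\theta$ we have $\Omega=\pm\theta z+O(1/N)$. For large $N$, therefore, $\Omega$ has distance at least $1$ from $\pi\mathbb Z$, and $|\sin\Omega|\ge e^{|\mathrm{Im}\,\Omega|}/C$. Thus $g=O(N^{-2})$ on the circle, and the residues sum to zero. This proves (20). The same calculation with $c=0$, for any $\theta$, gives (21). Taking $f=1$ in (20) gives $\sum a_k=1$.

For $z\in\mathbb C^d$ and real $b$, the identity $2(\mathrm{Im}\sqrt v)^2=|v|-\mathrm{Re}\,v$ gives
$$\Big|\mathrm{Im}\sqrt{\theta^2\textstyle\sum_jz_j^2+b^2}\Big|\le\theta\,|\mathrm{Im}\,z|.\tag{22}$$
Hence (20) applies to $f_b(z)=-\cos\sqrt{\theta^2z^2+b^2}$, and yields
$$\frac{\theta^2}2\,\frac{\sin b}b-\cos b=\sum_ka_kf_b(r_k)\le\sum_k|a_k|.$$
Equality holds at $b=c$, because $a_kf_c(r_k)=|a_k|$ for every $k\ge0$. ∎

Now identify $\mathbb C$ with $\mathbb R^2$. Let $\chi$ be the characteristic function of a fixed smooth radial probability density supported in the unit disc. It is a real Schwartz function with $|\chi|\le1$, $\chi(0)=1$, $\nabla\chi(0)=0$ and $|\Delta\chi(0)|\le1$.

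Suppose that $|F_0|\le1$ on $\mathbb R^2$, and that $F_0$ extends to an entire function on $\mathbb C^2$ bounded by a polynomial times $e^{\theta|\mathrm{Im}\,z|}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in the disc of radius $\theta$. The function $F(\alpha)=F_0(\alpha)\chi(\eta\alpha)$ is integrable and has $L^2$ norm at most $C/\eta$. Fourier inversion, Cauchy–Schwarz and Plancherel's theorem then give
$$F(\alpha)=\int_{|p|\le\theta+\eta}\hat F(p)\,e^{i\,\mathrm{Re}(\bar p\alpha)}\,d^2p,\qquad\int|\hat F|\,d^2p\le C\,\frac{\theta+\eta}{\eta}.\tag{23}$$

**Lemma 2.** *Let $\theta,\eta>0$ and $\delta\ge0$. Let $\zeta$ be a complex random variable and $R$ an integrable real one, such that*
$$\Big|\mathbb E\big[Re^{i\,\mathrm{Re}(\bar p\zeta)}\big]-1+\tfrac14|p|^2\Big|\le\delta\qquad\text{for }|p|\le\theta+\eta.$$
*Then $\mathbb E|R|\ge\Gamma(\theta)-\eta^2/4-C\delta(\theta+\eta)/\eta$.*

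*Proof.* By (22), we may take $F_0(\alpha)=f_c(|\alpha|)$ in (23). Since $|F|\le1$, Fubini's theorem gives
$$\mathbb E|R|\ge\mathbb E[RF(\zeta)]\ge F(0)+\tfrac14\Delta F(0)-\delta\int|\hat F|\,d^2p.$$
Finally, $\Delta F_0(0)=2f_c''(0)$, so
$$F(0)+\tfrac14\Delta F(0)=\Gamma(\theta)+\tfrac14\eta^2f_c(0)\,\Delta\chi(0)\ge\Gamma(\theta)-\eta^2/4.\qquad∎$$
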